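# When Can the Best Bandwidth Be Beaten? A Threshold for Kernel Hazard Rate and Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether one estimator of the hazard rate can have, at every lifetime density, a smaller risk than the Inverse Gaussian (IG) kernel estimator with the best bandwidth for that density. The data are iid and uncensored. The loss is the integrated squared error on an interval $[a,b]\subset(0,\infty)$, weighted by the survivor function. The densities are bounded by a large constant, and their masses in and beyond the interval are bounded below. No smoothness is assumed.

Let the bandwidths $h\in[n^{-1},n^{-\epsilon}]$ form a grid on which $h^{-1/4}$ has spacing $\Delta\in[1,\log n]$. We prove that, for large $n$, the minimax excess risk over the best bandwidth lies between $cn^{-1}e^{-C\Delta^2}-n^{-1-c}$ and $Cn^{-1}e^{-c\Delta^2}-n^{-19}$. It therefore changes sign when $\Delta$ is of order $\sqrt{\log n}$. On coarser grids an explicit estimator beats the best bandwidth at every density of the class. On finer grids, and for a continuum of bandwidths, no estimator can match it at every density. The same results hold for the Gaussian kernel density estimator under the usual mean integrated squared error on the line.

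**Keywords:** Inverse Gaussian kernel, hazard rate function, bandwidth selection, oracle inequality, minimax regret.

## 1. Introduction

The hazard rate describes how the risk of failure changes with age, and its kernel estimation goes back to Watson and Leadbetter (1964). Since lifetimes are positive, Chen (2000) and Scaillet (2004) introduced kernels supported on the half-line. Salha (2012) built a hazard rate estimator from Scaillet's IG kernel, studied its asymptotic normality, and derived the bandwidth that minimizes its asymptotic mean squared error. That bandwidth depends on the unknown density, so the optimal performance belongs to an oracle. How much is lost by not being the oracle, and need anything be lost at all?

Many upper bounds on this loss are known. Cross-validation is asymptotically equivalent to the oracle; see Stone (1984) for densities and Patil (1993) for hazard rates. For bounded densities, Rigollet and Tsybakov (2007) attain the oracle risk up to a factor $1+O(1/\log n)$ and a remainder $O(n^{-1}\log^3n)$. Bellec (2017) obtains leading constant one and a remainder of order $n^{-1}\log N$ for $N$ fixed functions. In Gaussian regression, Bellec and Yang (2020) remove the logarithm for ordered smoothers. Breuil and Kaakaï (2025) prove oracle inequalities for hazard rate estimators with asymmetric kernels. All these bounds exceed the oracle risk.

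The corresponding lower bounds do not show that this excess is necessary. Those of Hall and Marron (1987) concern bandwidth selectors, whose output is itself a kernel estimator. Those of Rigollet and Tsybakov (2007) and Bellec (2017) use specially constructed families of fixed functions. Neither kind excludes an estimator of another form that is always better than the kernel oracle.

In this paper we answer the question for large samples, over the classes of bounded densities in Condition (1) below. We treat the IG hazard rate estimator on a compact interval and the Gaussian density estimator on the line. The answer depends on how finely the bandwidth is allowed to vary, measured by

$$\Delta(h,k)=|h^{-1/4}-k^{-1/4}|.$$

For a grid of spacing $\Delta\ge1$, the unavoidable loss is $n^{-1}e^{-\Theta(\Delta^2)}$ up to constant factors, until $\Delta$ reaches the order $\sqrt{\log n}$. Beyond that order it is negative. The negative values have no counterpart for a Gaussian mean vector, where every symmetric linear smoother with eigenvalues in $[0,1)$ is admissible (Cohen, 1966).

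The proofs use three earlier ideas. The lower bound matches a Gaussian prior to a linear smoother, as in Pinsker (1980). Here the match must be accurate beyond order $1/n$, for a ratio estimator with an asymmetric kernel. The upper bound uses Q-aggregation (Dai, Rigollet and Zhang, 2012; Bellec, 2017). The negative term comes from an explicit correction, which exploits the fact that linear smoothers of counts are seldom exactly Bayes rules (Brown and Farrell, 1985; see also West, 1991).

Section 2 gives the conditions and the proposed estimator. The two bounds are proved in Section 3 and applied to bandwidth selection in Section 4.

## 2. Preliminaries

Fix $0<a<b$, $M\ge1$ and $0<\epsilon\le1/3$, and put $J=[a,b]$. Let $\varphi_h$ be the centred normal density with variance $h$. For a kernel $K_h$, let $\hat f_h(x)=n^{-1}\sum_iK_h(x,X_i)$. Two problems are treated together.

**Problem H (hazard rate).** Here $I=J$, $S=1-F$, and $S_n$ is the empirical survivor function. We take

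$$K_h(x,y)=\frac1{\sqrt{2\pi hy^3}}\exp\Big\{-\frac{(y-x)^2}{2hx^2y}\Big\},\qquad \hat S_h(x)=1-\int_0^x\hat f_h .$$

**Problem D (density).** Here $I=\mathbb R$ and $K_h(x,y)=\varphi_h(x-y)$. The symbols $S$, $S_n$ and $\hat S_h$ all stand for the constant 1.

In both problems the target is $r=f/S$, and the kernel estimator is $\hat r_h=\hat f_h/\hat S_h$ on $I$. Since $\hat S_h$ can vanish, we put $\hat r_h=0$ when $\hat S_h(b)<1/n$.

**Conditions**

1. $X_1,\dots,X_n$ are iid with a density $f\le M$ such that $\int_Jf\ge1/M$. In Problem H, $f$ is a density on $(0,\infty)$ and $S(b)\ge1/M$. This class is denoted by $\mathcal F$.
2. All bandwidths lie in $[n^{-1},n^{-\epsilon}]$.

The loss and the risk are $L(q)=\int_I(q-r)^2S$ and $R(q,f)=E\,L(q)$. The minimax regret of a set $\mathcal H$ of bandwidths is

$$\rho_n(\mathcal H)=\inf_{q}\ \sup_{f\in\mathcal F}\Big\{R(q,f)-\inf_{h\in\mathcal H}R(\hat r_h,f)\Big\},$$

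where $q$ ranges over all estimators.

Positive constants $c,C$ may change from line to line and depend only on $a,b,M,\epsilon$. All statements are for $n\ge n_0(a,b,M,\epsilon)$. A quantity is *negligible* if it is uniformly $O(n^{-m})$ for every $m$. We write $\|\cdot\|$ for $L^2$ and operator norms, and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. Norms of estimators are taken over $I$. The interval $J_0=[a+\frac1{4M^2},\,b-\frac1{4M^2}]$ has probability at least $1/(2M)$.

**Definition of the proposed estimator**

Let $\mathcal H$ be finite. First, each $\hat r_h$ is corrected. For $x,y,t\in J$, put

$$Q_{xy}=\frac1n\Big\{K_h(x,y)+\sum_{i\ge2}K_h(x,X_i)\Big\},\qquad \Gamma(x,y,t)=Q_{xy}Q_{yt}Q_{tx}-Q_{yx}Q_{ty}Q_{xt},$$

$$\Xi(x,y,t)=Q_{yt}Q_{tx}+Q_{tx}Q_{ty}+Q_{ty}Q_{xt},\qquad \Psi(x,y)=-\int_J\Gamma(x,y,t)\,\Xi(x,y,t)\,dt .$$

If $x\in J$, $X_1\in J$ and $\hat S_h(b)\ge1/n$, let $\psi_h(x)=\Psi(x,X_1)-\Lambda(x)$. Here $\Lambda=0$ in Problem D, and in Problem H

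$$\Lambda(x)=\frac1{\hat S_h(x)}\int_x^b\Psi(t,X_1)\hat f_h(t)\,dt .$$

In all other cases let $\psi_h(x)=0$. Put $r_h^*=\hat r_h+n^{-12}\psi_h$.

Next, split the sample into two halves whose sizes differ by at most one. Let $P_1,P_2$ be their empirical measures, and let $P$ be the law of $X_1$. Let $\hat f^i_h$ be the part of the sum $\hat f_h$ contributed by the observations outside half $i$, so that $\hat f_h=\hat f_h^1+\hat f_h^2$. Define

$$CV(h)=\int_I\hat r_h^2S_n-2\sum_{i=1}^2P_i\big(1_I\hat f_h^i/\hat S_h\big),$$

with $CV(h)=0$ when $\hat S_h(b)<1/n$.

For a probability vector $\pi$ on $\mathcal H$, let $r^*_\pi=\sum\pi_hr_h^*$ and $V(\pi)=\sum\pi_h\|r_h^*-r_\pi^*\|^2$. The proposed estimator $\tilde r$ is the positive part of $r_\pi^*$, where $\pi$ is a measurable minimizer of

$$\sum_h\pi_h\,CV(h)-\frac{V(\pi)}{2M}. \tag{1}$$

**Lemma 1.** Let $\sigma=\sqrt h$, $w(z)=(1+|z|/\sigma)^{-2}$ and $J'=[a/2,2b]$. Let $u(x)=-2x^{-1/2}$ in Problem H and $u(x)=x$ in Problem D. Under Condition (2):

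(i) $K_h(x,y)\le C\sigma^{-1}w(x-y)$ for $x\in I$ and all $y$.

(ii) For $x,y\in J'$, $K_h(x,y)$ is within $Cw(x-y)$ of both $\varphi_{h/u'(y)^2}(x-y)$ and $\sqrt{u'(x)u'(y)}\,\varphi_h(u(x)-u(y))$.

(iii) In Problem H, for $x\in J$ and $y>0$,
$$\Big|\int_0^xK_h(t,y)\,dt-1\{y\le x\}\Big|\le C\sqrt{w(x-y)}.$$

(iv) In Problem H, $\sup_{x\in J,\,y<a/2}K_h(x,y)$ and $\sup_{x\le b}\int_{2b}^\infty K_h(x,y)\,dy$ are negligible.

**Proof.** Only Problem H needs an argument. On $J'\times J'$, each of the three kernels in (ii) has the form
$$(2\pi h)^{-1/2}m_1(x,y)\exp\{-m_2(x,y)(x-y)^2/(2h)\},$$
with $m_1,m_2$ smooth and positive, $m_1(y,y)=y^{-3/2}$ and $m_2(y,y)=y^{-3}$. With $z=x-y$, their differences are therefore at most $C\sigma^{-1}(|z|+|z|^3/h)e^{-cz^2/h}$. This proves (ii), and (i) for $y\in J'$.

The exponent in $K_h$ is at most $-1/(8hy)$ when $y\le x/2$, and at most $-y/(8hb^2)$ when $x\le b$ and $y\ge2b$. This gives (iv) and the rest of (i).

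Substituting $v=y/t$ shows that the integral in (iii) equals $E[Y^{-2}1\{Y\ge y/x\}]$, where $Y\sim N(1,hy)$. For $y>x$ this is at most $(x/y)^2P(Y\ge y/x)$. For $y\le x$ its distance from 1 is at most
$$E\big[|Y^{-2}-1|\,1\{Y\ge\tfrac12\}\big]+(x/y)^2P(Y<\tfrac12)+P(Y<y/x)\le C\sigma+48b^2h^2+P(Y<y/x).$$
In both cases Markov's inequality for $|Y-1|$ gives (iii). ∎

By (iii), $E\hat S_h=S+o(1)$ uniformly on $J$ and over $\mathcal F$, and the summands of $\hat S_h$ are bounded. Hoeffding's inequality gives

$$P\big(\hat S_h(b)<1/(2M)\big)\le e^{-cn}. \tag{2}$$

Two published inequalities will be used.

*Van Trees' inequality* (Gill and Levit, 1995). Suppose a likelihood is smooth in a real parameter $\tau$, with Fisher information at most $\mathcal I$, and $\tau$ has a normal prior with variance $v$. Then every estimator of $\gamma\tau+\gamma'$ has average squared error at least $\gamma^2/(\mathcal I+1/v)$.

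*Talagrand's inequality* (see Massart, 2000). Let $Z=\sup_\phi|m^{-1}\sum_{i\le m}\phi(X_i)|$, over a countable class of centred functions with $|\phi|\le U$ and variance at most $v$. For $s\ge1$, with probability at least $1-Ce^{-s}$,

$$|Z-EZ|\le C\Big\{\sqrt{s(v+U\,EZ)/m}+sU/m\Big\}. \tag{3}$$

## 3. Main Results

The first main result is a lower bound for all estimators. It applies as soon as the oracle can choose between two nearby bandwidths.

**Theorem 1.** Assume Conditions (1) and (2), with $M\ge M_0(a,b)$. Let $\alpha=2/5$ in Problem H and $\alpha=0.51$ in Problem D. If $n^{-\alpha}\le h\le2n^{-\alpha}$, $k>h$ and $\Delta=\Delta(h,k)\in[1,\log n]$, then

$$\rho_n(\{h,k\})\ge\frac cn\,e^{-C\Delta^2}-n^{-1-c}.$$

**Proof.** We construct a prior under which $\hat r_h$ is a Bayes rule up to $n^{-1-c}$. We then show that the oracle improves on $\hat r_h$ under this prior. Put $\sigma=\sqrt h$ and $k=(1+\eta)h$, so that $\eta\asymp\Delta\sqrt\sigma$. Below, $l$ stands for $h$ or $k$.

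*Step 1: a symmetric approximation of the kernel.* Let $\Omega=(0,2b)$. In Problem H let $f_0$ be uniform on $\Omega$. In Problem D let $f_0$ be a density supported in $J$ with a smooth square root. Let $S_0,r_0$ correspond to $f_0$. Put $p=\sqrt{f_0}$, and let $\Pi$ be the projection of $L^2(\Omega)$ onto the orthogonal complement of $p$.

In Problem D let $T$ be the identity. In Problem H let
$$Tv(x)=S_0(x)^{-1/2}\Big\{v(x)+r_0(x)\int_0^xv\Big\},\qquad x\in J.$$
Regard $p$ as a multiplication operator and $K_l$ as an integral operator. Define operators from $L^2(\Omega)$ to $L^2(I)$ by
$$T_0=Tp\,\Pi,\qquad T_l=TK_l\,p\,\Pi .$$
The operator $T_0$ is bounded and does not depend on $n$.

For $j\ge0$ let $\omega_j=\pi j/(u(2b)-u(a/2))$, and let $e_j$ be the normalization in $L^2(\Omega)$ of
$$1_{J'}(x)\sqrt{u'(x)}\,\cos\{\omega_j(u(x)-u(a/2))\}.$$
Let $e_{-1}$ be the normalized indicator of $(0,a/2)$, with $\omega_{-1}=0$. These functions are orthonormal and uniformly bounded. Put $A_l=\sum_je^{-l\omega_j^2/2}e_j\otimes e_j$. We claim that

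$$\|T_l-T_0A_l\|_{HS}^2\le C\sigma. \tag{4}$$

Let $v=p$, or $v=1_{(0,x)}$ with $x\in J$. Then $v$ lies in the closed span of the $e_j$. Its coefficients are $O(1/j)$, because $v/\sqrt{u'}$ has bounded variation on $J'$. Hence

$$\|A_lv-v\|^2\le C\sum_{j\ge1}j^{-2}\min(1,h^2j^4)\le C\sigma. \tag{5}$$

Now write
$$T_l-T_0A_l=T(K_lp-pA_l)\Pi+Tp\,(A_l\Pi-\Pi A_l).$$
The commutator has Hilbert–Schmidt norm at most $2\|A_lp-p\|$, which (5) controls.

By the method of images, for $x\in J$ the kernel $A_l(x,y)$ differs negligibly from $1_{J'}(y)\sqrt{u'(x)u'(y)}\,\varphi_l(u(x)-u(y))$. Lemma 1 and the smoothness of $p$ then give
$$|K_l(x,y)p(y)-p(x)A_l(x,y)|\le Cw(x-y),\qquad x\in I,\ y\in\Omega .$$
The square of this bound has integral $O(\sigma)$, which proves (4) in Problem D.

In Problem H, $p$ is constant and the integral term of $T$ remains. By Lemma 1(iii) and (5), both $\int_0^xK_l(t,\cdot)\,dt$ and $\int_0^xA_l(t,\cdot)\,dt$ are within $C\sqrt\sigma$ of $1_{(0,x)}$ in $L^2(\Omega)$. This proves (4).

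*Step 2: the prior.* Put
$$\kappa=\sigma^{4/5},\qquad B_l=(1-\kappa)A_l,\qquad B=B_h,\qquad N=(1-B)^{-1/2}.$$
With $t_j=h\omega_j^2/2$, the eigenvalues of $B$ and $B_k$ on $e_j$ are $\beta_j=(1-\kappa)e^{-t_j}$ and $\beta_j'=\beta_je^{-\eta t_j}$. Since $1-\beta_j\ge\max(\kappa,1-e^{-t_j})$, we have

$$\sum_j\frac{\beta_j}{1-\beta_j}\le\frac C{\sigma\sqrt\kappa}=C\sigma^{-7/5},\qquad 0\le\frac{\beta_j-\beta_j'}{\sqrt{1-\beta_j}}\le C\eta\,e^{-t_j/2}. \tag{6}$$

From (4), (6) and $\|N\|^2\le1/\kappa$,

$$\|(T_l-T_0B_l)N\|_{HS}^2\le C\sigma/\kappa+C\kappa^2\sigma^{-7/5}\le C\sigma^{1/5}. \tag{7}$$

Let the $\xi_j$ be independent standard normal variables, and define a random density on $\Omega$ by
$$g=\frac1{\sqrt n}\sum_j\Big(\frac{\beta_j}{1-\beta_j}\Big)^{1/2}\xi_je_j,\qquad f_g=\frac{(p+\Pi g/2)^2}{1+\|\Pi g\|^2/4}.$$

Let $\delta=n^{-1/2}\sigma^{-7/10}\log n$ and $\mathcal E=\{\sup|g|\le\delta\}$. By (6), $\operatorname{Var}g(x)\le C\delta^2/\log^2n$. The function $g$ is constant on $(0,a/2)$, and $\sup_{J'}|g'|\le n^C$ except with negligible probability. A union bound over a polynomially fine grid shows that $P(\mathcal E^c)$ is negligible.

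On $\mathcal E$, the density $f_g$ belongs to $\mathcal F$ if $M\ge M_0(a,b)$. Its functions $S$ and $r$ satisfy, uniformly on $\Omega$ for the first relation and on $I\cap\Omega$ for the others,

$$f_g=f_0+p\,\Pi g+O(\delta^2),\qquad S=S_0(1+O(\delta)),\qquad S_0^{1/2}(r-r_0)=T_0g+O(\delta^2). \tag{8}$$

Because $\sigma\ge n^{-0.255}$,

$$\frac\delta{n\sigma}+\frac{\delta^2}{\sqrt{n\sigma}}+\delta^4\le n^{-1.01}. \tag{9}$$

*Step 3: the average risk of an arbitrary estimator.* Let $q$ be any estimator. We may truncate it to $[0,M^2]$ and set it to zero outside $\Omega$, since this does not increase its loss on $\mathcal E$. Put $Y=S_0^{1/2}(q-r_0)$.

Fix $\phi\in L^2(I)$, and put $\chi=T_0^*\phi$ and $m=\langle\chi,B(1-B)\chi\rangle$. Suppose $m>0$. The variable $\tau=\langle(1-B)\chi,g\rangle/m$ is normal with variance $1/(nm)$, and $g^\perp=g-\tau B\chi$ is independent of it.

Condition on $g^\perp$. The density $f_g$ is the square of the unit vector $(p+\Pi g/2)/\|p+\Pi g/2\|$. The denominator is at least 1, so the derivative of this vector in $\tau$ has norm at most $\|B\chi\|/2$. The Fisher information of the sample is thus at most $n\|B\chi\|^2$. Van Trees' inequality gives
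$$E\langle Y-T_0g,\phi\rangle^2\ge\frac{\langle\chi,B\chi\rangle^2}{n\|B\chi\|^2+nm}=\frac{\langle\chi,B\chi\rangle}n .$$
If $m=0$, then $B\chi=0$ and the final bound is trivial. Summing over an orthonormal basis of functions $\phi$, we obtain
$$E\|Y-T_0g\|^2\ge R_*:=n^{-1}\operatorname{tr}(T_0BT_0^*).$$
Here $R_*\le C/(n\sigma)$, and the contribution of $\mathcal E^c$ is negligible. By (8), (9) and Minkowski's inequality,

$$E\big[1_{\mathcal E}R(q,f_g)\big]\ge R_*-n^{-1-c}. \tag{10}$$

*Step 4: the risks of the two kernel estimators.* Define
$$R_l(g)=\|(T_l-T_0)g\|^2+n^{-1}\|T_l\|_{HS}^2 .$$
The covariance operator of $g$ is $BN^2/n$, and $BN^2+1=N^2$. Completing the square gives
$$ER_l=R_*+n^{-1}\|(T_l-T_0B)N\|_{HS}^2 .$$
By (6), $\|(B-B_k)N\|^2_{HS}\le C\eta^2/\sigma\le C\Delta^2$. Together with (7), this yields

$$R_*\le ER_h\le R_*+C\sigma^{1/5}/n,\qquad ER_k\le R_*+C\Delta^2/n. \tag{11}$$

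In terms of the sequence $\xi=(\xi_j)$,

$$\sqrt n\,(T_0-T_l)g=(T_0U_l-Z_l)\xi,\qquad U_l=(1-B_l)B^{1/2}N,\qquad Z_l=(T_l-T_0B_l)B^{1/2}N. \tag{12}$$

The operators $U_l$ are diagonal. By (6) and (7), $\|U_h\|\le1$, $\|U_k-U_h\|\le C\eta$ and $\|Z_l\|_{HS}\le C\sigma^{1/10}$.

We now show that

$$E\big[1_{\mathcal E}\,|R(\hat r_l,f_g)-R_l(g)|\big]\le n^{-1-c}. \tag{13}$$

Fix $g\in\mathcal E$ and write $f=f_g$. In Problem H, Lemma 1(iii) and (iv) show that the mean of $\hat S_l$ is $S_0+O(\delta)$ on $J$. Hoeffding's inequality at $n$ equally spaced points, together with monotonicity, gives $\sup_J|\hat S_l-S_0|\le C\delta$ except with negligible probability. From the identity $\hat r_l-r=\{\hat f_l-f+r(S-\hat S_l)\}/\hat S_l$ we then get
$$S^{1/2}(\hat r_l-r)=(1+O(\delta))\,T(\hat f_l-f)+O(\delta^2)\quad\text{on }J .$$
The exceptional event contributes negligibly, because $\hat r_l\le Cn^{3/2}$. In Problem D the relation holds on $I$ with no error terms.

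By (8), the mean of $T(\hat f_l-f)$ is $b_l+(T_l-T_0)g$ up to $O(\delta^2)$ in $L^2(I)$, where $b_l=T(K_lf_0-f_0)$. Its integrated variance under $f_0$ is exactly $n^{-1}\|T_l\|_{HS}^2$. Replacing $f_0$ by $f_g$ changes this by $O(\delta/(n\sigma))$, since $\|TK_l(\cdot,y)\|^2\le C/\sigma$ for all $y$.

In Problem H, $b_l$ is negligible by Lemma 1(iv). In Problem D, $\|b_l\|\le Ch\le Cn^{-0.51}$. In both cases (12) gives
$$\|b_l\|^2+2E|\langle b_l,(T_l-T_0)g\rangle|\le Cn^{-1.01}.$$
Since $ER_l\le C/(n\sigma)$, the remaining errors are bounded in mean by a multiple of the left side of (9). This proves (13).

*Step 5: the gain of the oracle.* Let
$$\mathcal Q=U_kT_0^*T_0U_k-U_hT_0^*T_0U_h,\qquad W=\langle\xi,\mathcal Q\xi\rangle-\operatorname{tr}\mathcal Q .$$
By (11) and (12),
$$n(R_k-R_h)\le C\Delta^2+W+W',$$
where $W'$ is a centred quadratic form in $\xi$ whose matrix has Hilbert–Schmidt norm $O(\sigma^{1/10})$. Thus $E|W'|\le C\sigma^{1/10}$.

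We have $\|\mathcal Q\|\le C\eta$. By the Riemann–Lebesgue lemma, $\|T_0e_j\|$ has a positive limit as $j\to\infty$. There are at least $c/\sigma$ indices with $1\le t_j\le2$. For these, the diagonal entry of $U_h$ is at least $c$ and that of $U_k-U_h$ is at least $c\eta$, so $\mathcal Q_{jj}\ge c\eta$. Hence $\|\mathcal Q\|_{HS}\ge c\eta/\sqrt\sigma\ge c\Delta$.

After diagonalization, $W$ is a weighted sum of independent centred chi-square variables, with variance $2\|\mathcal Q\|^2_{HS}$. The Berry–Esseen theorem applies with error at most $C\|\mathcal Q\|/\|\mathcal Q\|_{HS}\le C\sqrt\sigma$. Therefore
$$nE(R_h-R_k)_+\ge P(W\le-C\Delta^2-1)-E|W'|\ge ce^{-C\Delta^2}-C\sigma^{1/10}.$$

Since $\min(R_h,R_k)=R_h-(R_h-R_k)_+$, relations (11) and (13) give
$$E\Big[1_{\mathcal E}\min_{l\in\{h,k\}}R(\hat r_l,f_g)\Big]\le R_*-\frac cn\,e^{-C\Delta^2}+n^{-1-c}.$$
Subtract this from (10) and divide by $P(\mathcal E)$. The supremum over $\mathcal F$ is at least the resulting average, which proves the theorem. ∎

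The second main result needs two lemmas. Lemma 2 shows that the correction lowers the risk at every density of the class.

**Lemma 2.** Under Conditions (1) and (2), $|\psi_h|\le Cn^{5/2}$ and
$$R(r_h^*,f)\le R(\hat r_h,f)-cn^{-18}.$$

**Proof.** By Lemma 1(i), $0\le Q_{xy}\le C\sqrt n$, so $|\Psi|\le Cn^{5/2}$. Also $|\Lambda|\le\sup|\Psi|$ whenever $\Lambda$ is used. This proves the first claim.

The function $\Gamma$ changes sign when any two arguments are exchanged, and $\Xi$ is symmetric in its first two arguments. So $\Psi$ is antisymmetric. As $\Psi$ depends only on $X_2,\dots,X_n$,

$$E\Big[1_J(X_1)\int_J\Psi(x,X_1)f(x)\,dx\Big]=0. \tag{14}$$

Direct multiplication gives $\Xi(x,y,t)Q_{xy}-\Xi(t,y,x)Q_{ty}=\Gamma(x,y,t)$. Since $\hat f_h(x)=Q_{xX_1}$, symmetrizing in $x$ and $t$ yields
$$1_J(X_1)\int_J\Psi(x,X_1)\hat f_h(x)\,dx=-G,\qquad G=\tfrac12\,1_J(X_1)\iint_{J^2}\Gamma(x,X_1,t)^2\,dx\,dt .$$

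We claim that, up to a negligible term,

$$E\int_I\psi_h(\hat r_h-r)S\le-EG/M. \tag{15}$$

In Problem D this is immediate. In Problem H, suppose $X_1\in J$ and $\hat S_h(b)\ge1/n$. Then $\Lambda'=-\hat r_h\psi_h$, $\Lambda(b)=0$ and $\Lambda(a)=-G/\hat S_h(a)\le-G$. Integration by parts gives
$$\int_J\psi_h(\hat r_hS-f)=\Lambda(a)S(a)-\int_J(\Lambda+\psi_h)f\le-\frac GM-\int_J\Psi(x,X_1)f(x)\,dx .$$
Now (2) and (14) give (15).

It remains to bound $EG$ from below. Write $K_{xy}=K_h(x,y)$ and $s_x=\sum_{i\ge2}K_h(x,X_i)$. Then $n^3\Gamma(x,y,t)$ is a polynomial of degree at most two in $(s_x,s_y,s_t)$, with quadratic part
$$\mathcal B(s,s)=s_ys_t(K_{xy}-K_{xt})+s_xs_t(K_{yt}-K_{yx})+s_xs_y(K_{tx}-K_{ty}),$$
where $\mathcal B$ is a symmetric bilinear form.

Let $X_2',X_3'$ be independent copies of $X_2,X_3$, and let $\nu_i=K_h(\cdot,X_i)-K_h(\cdot,X_i')$. The mixed second difference of $n^3\Gamma$ under these two replacements is $2\mathcal B(\nu_2,\nu_3)$. Its four terms have the same law, so
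$$4n^6E\Gamma^2\ge E\mathcal B(\nu_2,\nu_3)^2 .$$

Let $\gamma>0$ be a small constant, $\sigma=\sqrt h$ and $y=X_1$. Consider the event that $y\in J_0$, that $X_2,X_3$ are within $\gamma\sigma$ of $y$, and that $X_2',X_3'$ are farther than $\sigma/\gamma$ from $y$. Dividing $J_0$ into cells of length at most $\gamma\sigma$ and using Hölder's inequality shows that this event has probability at least $c\sigma^2$.

On this event, take $x$ and $t$ within $\gamma\sigma$ of $y+\sigma/u'(y)$ and $y+2\sigma/u'(y)$ respectively. By Lemma 1(i) and (ii), for small $\gamma$ and large $n$, the quantity $(\sqrt{2\pi}\,\sigma/u'(y))^3\,\mathcal B(\nu_2,\nu_3)$ is uniformly close to
$$e^{-1/2}(e^{-1/2}-e^{-2})(1-e^{-2})>0 .$$
Thus $EG\ge cn^{-6}\sigma^{-6}\sigma^4\ge cn^{-6}$. Expanding the square and using (15),
$$R(r_h^*,f)-R(\hat r_h,f)\le-cn^{-12}n^{-6}+Cn^{-24}n^5\le-cn^{-18}.$$
This proves the lemma. ∎

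Lemma 3 shows that two kernel estimators are far apart compared with the error made in comparing their losses.

**Lemma 3.** Assume Conditions (1) and (2). For $h<k$, put $d=\|\hat r_h-\hat r_k\|$ and
$$\operatorname{err}=\{CV(h)-L(\hat r_h)\}-\{CV(k)-L(\hat r_k)\}.$$
Let $1\le s\le n^{1/3}$ and $z=\sqrt{s/n}$. With probability at least $1-Ce^{-s}$,
$$\Delta(h,k)/\sqrt n\le C(d+z)\qquad\text{and}\qquad|\operatorname{err}|\le Cz(d+z).$$

**Proof.** We discard a bounded number of events, each of probability at most $Ce^{-s}$.

*Preliminary bounds.* For $l\in\{h,k\}$, divide the line into $\lceil l^{-1/2}\rceil$ intervals of equal probability. Since $n\sqrt l\ge\sqrt n$, Chernoff's bound lets us assume that each contains at most $Cn\sqrt l$ observations. An interval of length $\sqrt l$ meets at most $2M+2$ of them. Lemma 1(i) then gives $\sup_I\hat f_l\le C$, and hence $\|\hat f_l\|\le C$. By (2) we may also assume $\hat S_l\ge1/(2M)$ on $I$.

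Let $\lambda=\hat S_h/\hat S_k$ and $\lambda_0=E\hat S_h(a)/E\hat S_k(a)$. Both are bounded, and both equal 1 in Problem D. In Problem H, $(\log\lambda)'=\hat r_k-\hat r_h$, and Hoeffding's inequality gives $|\lambda(a)-\lambda_0|\le Cz$. Writing $\|\cdot\|_{BV}$ for the supremum norm plus the total variation on $I$, we obtain

$$\|\lambda-\lambda_0\|_{BV}\le C(d+z). \tag{16}$$

Put $v=\hat f_h-\lambda_0\hat f_k$ and $v^i=\hat f_h^i-\lambda_0\hat f^i_k$. Since $v=\hat S_h(\hat r_h-\hat r_k)+(\lambda-\lambda_0)\hat f_k$, we have $\|v\|\le C(d+z)$.

*Separation.* The function $v$ is the mean of $n$ independent copies of $\zeta=K_h(\cdot,X_1)-\lambda_0K_k(\cdot,X_1)$. By Lemma 1(i), Young's inequality and $f\le M$,
$$\|\zeta\|^2\le C\sqrt n,\qquad E\langle\phi,\zeta\rangle^2\le C\|\phi\|^2\quad(\phi\in L^2(I)).$$

Let $\mu=E\zeta$ and $\tau^2=E\|\zeta-\mu\|^2$. Apply (3) to a countable dense subset of the unit ball, with $U=Cn^{1/4}$. Then $U\,EZ\le C$ and $sU/n\le Cz$. Integrating (3) also gives $\operatorname{Var}Z\le C/n$. Consequently
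$$\big|\,\|v-\mu\|-\tau/\sqrt n\,\big|\le Cz,\qquad\|v^i\|\le\|\mu\|+\tau/\sqrt n+Cz .$$
Bernstein's inequality gives $|\langle\mu,v-\mu\rangle|\le C\|\mu\|z$. Expanding $\|v\|^2=\|\mu+(v-\mu)\|^2$, we conclude that

$$\|\mu\|+\tau/\sqrt n+\|v^1\|+\|v^2\|\le C(\|v\|+z)\le C(d+z). \tag{17}$$

For normal densities,

$$\inf_{\gamma\in\mathbb R}\int_{\mathbb R}(\varphi_t-\gamma\varphi_{t'})^2=\frac1{\sqrt{4\pi t}}\,\frac{(\sqrt t-\sqrt{t'})^2}{t+t'}. \tag{18}$$

For $t=h/u'(y)^2$ and $t'=k/u'(y)^2$ with $y\in J_0$, the right side is at least $c\Delta(h,k)^2$. The parts of these normal densities outside $J$ have negligible norm. By Lemma 1(ii), $\|\zeta\|\ge c\Delta(h,k)-C$ whenever $X_1\in J_0$. Hence $\Delta(h,k)\le C(1+\tau+\|\mu\|)$, and (17) gives the first assertion.

*Comparison error.* By definition,
$$\operatorname{err}=\int_I(\hat r_h^2-\hat r_k^2)(S_n-S)-2\sum_{i=1}^2(P_i-P)\Big[1_I\Big\{\frac{v^i}{\hat S_h}+\hat f_k^i\,\frac{\lambda_0-\lambda}{\hat S_h}\Big\}\Big].$$
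The first term is $O(dz)$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

Let $\phi$ be $v^i$ or $\hat f_k^i$. It is independent of half $i$, so we condition on it, on the event $\sup_I|\phi|\le C$. Put
$$Z=\sup_x\big|(P_i-P)(\phi\,1_{I\cap[x,\infty)})\big|.$$
Symmetrization, followed by Doob's inequality along the ordered observations, gives $EZ\le C\|\phi\|/\sqrt n$. Then (3) gives $Z\le C(\|\phi\|z+z^2)$.

Integration by parts shows that $|(P_i-P)(1_I\phi m)|\le Z\|m\|_{BV}$ for every continuous $m$ of bounded variation, random or not. Apply this with $m=1/\hat S_h$ for $\phi=v^i$, and with $m=(\lambda_0-\lambda)/\hat S_h$ for $\phi=\hat f^i_k$. By (16) and (17), each term is $O(z(d+z))$. ∎

The second main result is an oracle inequality whose remainder can be negative.

**Theorem 2.** Assume Conditions (1) and (2), and let $\mathcal H$ have at most $n$ elements. For every $f\in\mathcal F$ and every $k\in\mathcal H$,

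$$R(\tilde r,f)\le R(\hat r_k,f)+\frac Cn\sum_{h\in\mathcal H\setminus\{k\}}e^{-c\Delta(h,k)^2}-n^{-19}.$$

**Proof.** Let $\pi$ minimize (1). Since $r\ge0$ and $S\ge1/M$ on $I$,
$$L(\tilde r)\le L(r_\pi^*)\le\sum_h\pi_hL(r_h^*)-V(\pi)/M .$$
The derivative of (1) at $\pi$ in the direction of the vertex $k$ is nonnegative, that is,
$$CV(k)-\sum_h\pi_hCV(h)-\frac1{2M}\big\{\|r_k^*-r_\pi^*\|^2-V(\pi)\big\}\ge0 .$$
Combine these inequalities with the identity $\|r_k^*-r_\pi^*\|^2+V(\pi)=\sum_h\pi_h\|r_h^*-r_k^*\|^2$. We get

$$L(\tilde r)-L(r_k^*)\le\sum_{h\ne k}\pi_hY_h\le\sum_{h\ne k}(Y_h)_+, \tag{19}$$

where
$$Y_h=\{L(r_h^*)-CV(h)\}-\{L(r_k^*)-CV(k)\}-\frac{\|r_h^*-r_k^*\|^2}{2M}.$$

By the bound on $\psi_h$ in Lemma 2, removing the stars changes $Y_h$ by at most $C/n$. By Lemma 3, for $1\le s\le n^{1/3}$ and with probability at least $1-Ce^{-s}$,
$$Y_h\le Cz(d+z)-\frac{d^2}{2M}\le Cz^2-\frac{d^2}{4M}\le\frac{Cs-c\Delta(h,k)^2}n .$$
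Also $|Y_h|\le n^C$ for every sample. Integrating the tail bound gives
$$E(Y_h)_+\le\frac Cn\,e^{-c\Delta(h,k)^2}+n^Ce^{-n^{1/3}}.$$
Take expectations in (19) and apply Lemma 2 to $r_k^*$. The gain $cn^{-18}$ exceeds $n^{-19}$ plus the negligible terms. ∎

## 4. Bandwidth selection

The two theorems determine how finely the bandwidth can be selected without loss. Let

$$\mathcal H_\Delta=\{h\in[n^{-1},n^{-\epsilon}]:\ h^{-1/4}\text{ is an integer multiple of }\Delta\}.$$

**Theorem 3.** Assume Condition (1), with $M\ge M_0(a,b)$ and $n\ge n_0$. In both problems, for $1\le\Delta\le\log n$,

$$\frac cn\,e^{-C\Delta^2}-n^{-1-c}\ \le\ \rho_n(\mathcal H_\Delta)\ \le\ \frac Cn\,e^{-c\Delta^2}-n^{-19}. \tag{20}$$

In particular, there are constants $0<c_1<C_1$ with the following properties.

(i) If $1\le\Delta\le c_1\sqrt{\log n}$, every estimator is strictly worse than the best $\hat r_h$, $h\in\mathcal H_\Delta$, at some $f\in\mathcal F$.

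(ii) If $C_1\sqrt{\log n}\le\Delta\le\log n$, then $R(\tilde r,f)<\min_{h\in\mathcal H_\Delta}R(\hat r_h,f)$ at every $f\in\mathcal F$.

(iii) For the continuum of bandwidths, $\rho_n([n^{-1},n^{-\epsilon}])\ge c/n$.

**Proof.** The regret is nondecreasing in $\mathcal H$. For large $n$, the grid contains some $h\in[n^{-\alpha},2n^{-\alpha}]$ and its next larger neighbour, so Theorem 1 gives the lower bound.

The grid has at most $n$ points, and $\sum_{j\ge1}e^{-cj^2\Delta^2}\le Ce^{-c\Delta^2}$. Theorem 2 therefore gives the upper bound, and $\tilde r$ satisfies it.

Statements (i) and (ii) follow by comparing the two terms on each side of (20). Statement (iii) follows by taking $\Delta=1$. ∎

Neighbouring bandwidths in $\mathcal H_\Delta$ differ by a fraction asymptotic to $4\Delta h^{1/4}$. At the order $h\asymp n^{-2/5}$ recommended by Scaillet (2004) and Salha (2012), the critical relative spacing is thus of order $n^{-1/10}\sqrt{\log n}$. The power $n^{-1/10}$ is the one found by Hall and Marron (1987) for the noise in bandwidth selection. Here it marks the point at which the exact risk comparison with the oracle reverses, among all estimators.

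Salha (2012) also compared the IG kernel with the Gaussian kernel. On $J$, that choice can be made without loss as well.

**Corollary.** In Problem H, under the assumptions of Theorem 3(ii) and with $C_1$ enlarged if necessary, one estimator has strictly smaller risk at every $f\in\mathcal F$ than every IG and every Gaussian kernel hazard rate estimator with bandwidth in $\mathcal H_\Delta$. For the Gaussian kernel we take $\hat S_h(x)=1-\int_{-\infty}^x\hat f_h$.

**Proof.** Aggregate both families by (1). Parts (i)–(iii) of Lemma 1 hold for the Gaussian kernel, with $u(x)=x$ and integration from $-\infty$. So Lemmas 2 and 3 hold within each family.

For a mixed pair, the variances in (18) are $hy^3$ and $k$. Their ratio is bounded away from 1 for all $y\in J_0$ outside an interval of probability at most $1/(4M)$. Hence Lemma 3 holds for that pair with $n^{\epsilon/4}$ in place of $\Delta(h,k)$. Mixed pairs therefore contribute negligibly to the expectation of (19). ∎

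## 5. Conclusion

For bounded densities with the mass conditions of Section 2, and for large samples, the cost of not knowing the bandwidth changes sign. No estimator matches the oracle throughout the class when the bandwidth varies continuously or on a fine grid. Once the spacing of $h^{-1/4}$ exceeds a constant multiple of $\sqrt{\log n}$, one explicit estimator is strictly better than the oracle throughout the class. This holds for the IG hazard rate estimator and for the Gaussian density estimator.

The gain $n^{-19}$ serves only to fix the sign, and its exponent was not optimized. By (20), a uniform gain over these grids can never exceed $n^{-1-c}$. The estimator $\tilde r$ uses the constant $M$, and the threshold is located only up to a constant factor. Its exact constant, censored data, and hazard rate estimation on intervals reaching zero remain open.
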